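# Elastic averaging with momentum: the rounds needed for a linear speed-up under isotropic Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex stochastic optimization with $p$ workers that communicate $R$ times and compute $\tau$ gradients each per round. If only the variance of the gradient noise is bounded, it is known that no algorithm improves on the better of accelerated minibatch SGD and a single worker, up to logarithmic factors. We show that this changes when the noise is additive, isotropic and Gaussian. The improvement is achieved by a synchronous variant of Elastic Averaging SGD with Nesterov momentum on the center variable. Let $L$ be the smoothness constant, $B$ the initial distance to a minimizer and $\sigma^2$ the total noise variance. For $R\ge2$ and $\tau\ge\max\{16,R,(LB/\sigma)^2\}$, its error in every dimension is
$$O\Big(\frac{\sigma B\log\tau}{\sqrt{\min\{p,R\}\,R\tau}}\Big).$$
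In this range, $p$ rounds give a linear speed-up, up to the logarithm, however long the run is. We also prove a lower bound for all randomized algorithms, in dimension exponential in $R\log(3p)$. Together with the known guarantees for accelerated SGD, these results determine the dimension-free minimax error up to one logarithmic factor whenever $\tau\ge(LB/\sigma)^2$. When $\tau$ is also polynomially large in the dimension $d$, the upper bound extends to bounded, non-Gaussian, state-dependent noise with covariance at most $(\sigma^2/d)I$.

## 1 Introduction

Elastic Averaging SGD (*EASGD*) was introduced by Zhang, Choromanska and LeCun [1] to train a model on several workers that seldom communicate. Each worker fluctuates around a center variable, to which it is tied by an elastic force. Their experiments suggested that these fluctuations are useful, that long communication periods are tolerable, and that the method works best with momentum. They left the effect of momentum for future study. Behind these observations is a basic question: can such a method use $p$ workers efficiently with less communication than methods that average gradients?

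For general smooth convex objectives, the known answer is negative. Woodworth, Bullins, Shamir and Srebro [2] proved that, under a variance bound alone, the better of two simple methods is optimal up to logarithmic factors. One is accelerated minibatch SGD, and the other uses a single worker. Improvements have required more structure, such as a quadratic objective [3] or a Lipschitz Hessian [4]. Recently Dahan et al. [5] improved on accelerated minibatch SGD by variance reduction, when $p$ is at most the fourth root of the sample size. In our setting every query has fresh noise, so noise cannot be cancelled between two queries.

We keep the whole class of smooth convex objectives and take the noise to be additive and i.i.d., as in the analysis of [1]. When this noise is isotropic and Gaussian, the answer is positive. The table shows the error in excess of the statistical term $(pR\tau)^{-1/2}$, for $L=B=\sigma=1$ and up to logarithmic factors.

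| Method or class | Additional error |
|---|---|
| Guarantee for Local SGD [3] | $\tau^{-1/3}R^{-2/3}$ |
| Guarantee for FedAc [4] | $\tau^{-1/3}R^{-1}$ |
| Minimax, bounded variance [2] | $\min\{R^{-2},\ \tau^{-1/2}R^{-1/2}\}$ |
| Minimax, isotropic Gaussian noise (this paper) | $\min\{R^{-2},\ \tau^{-1/2}R^{-1}\}$ |

For long communication periods, the third line allows essentially no speed-up over a single worker. The fourth gives a speed-up of $\min\{p,R\}$, so each round of communication pays for one worker.

The ingredients of the algorithm are not new. Elastic coupling was related to the *local entropy* in [6, 8]. Entropy-SGD [7] and Parle [9] descend the local entropy using Langevin inner loops. Our master step is that of the accelerated proximal point method [10], and outer Nesterov momentum is used in practice [11]. Our contribution is to show that this combination beats the rate of [2], and to prove the matching lower bound. The upper bound joins the Wasserstein analysis of Langevin dynamics [13] to the inexact oracles of [12]. The lower bound starts from Nemirovski's function [14], adds a wall in the spirit of [15], and controls correlations by likelihood ratios, as is done for eigenvector problems in [16].

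Section 2 describes the setting and Section 3 gives the update rule. Section 4 states the upper and lower bounds, and Section 5 concludes. All proofs are in the Supplement.

## 2 Problem setting

Let $F:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient. Assume that it has a minimizer $x^*$ with $\|x^*\|\le B$, and write $F^*=F(x^*)$. A query at $x$ returns
$$g(x)=\nabla F(x)+\xi,\qquad \xi\sim\mathcal N\Big(0,\frac{\sigma^2}{d}I\Big),\tag{1}$$
with independent noise for every query. Thus $\mathbb E\|\xi\|^2=\sigma^2$.

We use the intermittent communication model of [2]. There are $p$ workers and $R$ rounds, and in each round every worker makes $\tau$ queries in sequence. The *history* of a query consists of all queries from earlier rounds and the earlier queries of the same worker in the current round. A query may be any measurable function of the answers in its history and of a shared random seed. The history of the output $\hat x$ contains every query. The dimension-free minimax error is
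$$\varepsilon^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_F\ \mathbb E\,[F(\hat x)-F^*].$$

We use $C$ for a positive absolute constant whose value may change. Logarithms are natural.

## 3 Update rule

In round $r=0,1,\dots$, the master broadcasts the center variable $\tilde x_r$. Each worker sets $x_0^i=\tilde x_r$ and performs $\tau$ steps of the *EASGD* worker update of [1], with the center held fixed:
$$x^i_{t+1}=x^i_t-\eta\big(g^i_t(x^i_t)+\rho\,(x^i_t-\tilde x_r)\big).\tag{2}$$
Here $\eta>0$ is the learning rate and $\rho>0$ is the penalty. The master averages the results and extrapolates:
$$y_{r+1}=\frac1p\sum_{i=1}^p x^i_\tau,\qquad \tilde x_{r+1}=y_{r+1}+\frac{\lambda_r-1}{\lambda_{r+1}}\,(y_{r+1}-y_r).\tag{3}$$
The sequence $\lambda_r$ is Nesterov's: $\lambda_0=1$, and $\lambda_{r+1}$ is the positive root of $\lambda_{r+1}^2-\lambda_{r+1}=\lambda_r^2$.

> **Algorithm 1: EASGD with momentum on the center**
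>
> **Input:** learning rate $\eta$, penalty $\rho$, period $\tau$, number of rounds $R\ge2$.
>
> **Initialize:** $\tilde x_0=y_0=0$.
>
> **For** $r=0,\dots,R-2$: the workers run (2), and then the master applies (3).
>
> **Last round:** reset $\tilde x_{R-1}=y_{R-1}$, and let the workers run (2).
>
> **Output:** the average $\hat x$ of the last round's iterates $x^i_t$, over all $i$ and $1\le t\le\tau$, with weights proportional to $(1-\eta\rho)^{\tau-t}$.

This differs from the momentum method *EAMSGD* of [1]. Here the momentum belongs to the master, the workers restart from the center in synchronous rounds, and the elastic force acts at every local step.

### 3.1 The role of momentum

This subsection is informal and ignores logarithms. A worker settles within one round if $\eta\approx1/(\rho\tau)$. It then minimizes $F+\frac\rho2\|\cdot-\tilde x_r\|^2$ up to an error of order $\eta\sigma^2$. For a non-quadratic $F$, part of this error is a bias, which averaging over the workers does not remove. An accelerated method generally accumulates such errors over its $R$ steps [12]. The resulting bound is
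$$\frac{\rho B^2}{R^2}+R\,\eta\sigma^2 .$$
Its minimum over $\rho$ is $\sigma B/\sqrt{R\tau}$, the rate of a single worker.

Under (1), however, the update (2) is a Langevin chain at temperature $\theta=\eta\sigma^2/(2d)$. Its mean elastic force approximates the gradient of the local entropy
$$G(c)=-\theta\log\int\exp\Big(-\frac{F(x)+\frac\rho2\|x-c\|^2}{\theta}\Big)dx+\frac{\theta d}2\log\frac{2\pi\theta}{\rho}.\tag{4}$$
This function is the same in every round. The bias therefore changes the objective once and does not accumulate. Only the sampling variance, which is divided by $p$, and a small discretization error accumulate. The bound becomes
$$\frac{\rho B^2}{R^2}+\eta\sigma^2\Big(1+\frac Rp\Big),$$
and its minimum is $\sigma B/\sqrt{\min\{p,R\}R\tau}$. Without momentum, the first term would be $\rho B^2/R$, and the same calculation would give no speed-up.

## 4 Convergence analysis and optimality

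### 4.1 Upper bounds

**Theorem 4.1.** *Assume the setting of Section 2. Let $R\ge2$, $\eta(L+\rho)\le1$ and $\eta\rho\tau\ge\log(8R^2)$. Then, in every dimension, Algorithm 1 satisfies*
$$\mathbb E[F(\hat x)-F^*]\le\frac{6\rho B^2}{R^2}+\eta\sigma^2\Big(7+\log\Big(1+\frac L\rho\Big)+\frac{3R}p+2R\eta(L+\rho)\Big).\tag{5}$$

In the next two statements, $k=\min\{p,R\}$, $\Lambda=\log(8R^2)$ and $\eta=\Lambda/(\rho\tau)$.

**Corollary 4.1.** *Let $R\ge 2$ and $\tau\ge\max\{16,R,(LB/\sigma)^2\}$. With $\rho=2\Lambda\sigma R^{3/2}/(B\sqrt{k\tau})$,*
$$\mathbb E[F(\hat x)-F^*]\le C\,\frac{\sigma B\log\tau}{\sqrt{kR\tau}}.\tag{6}$$

**Corollary 4.2.** *Suppose in addition that $F$ is $\mu$-strongly convex. Let $R\ge2$, $\tau\ge\max\{16,R\}$ and $R\tau\ge48\Lambda L/\mu$. Run Algorithm 1 a total of $m$ times with $\rho=\mu R^2/24$, starting each run from the previous output. Then*
$$\mathbb E[F(\hat x)-F^*]\le2^{-m}\big(F(0)-F^*\big)+C\,\frac{\sigma^2\log^2\tau}{\mu\,kR\tau}.$$

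With $R=p\ge2$, this is a linear speed-up in $mp$ rounds, up to the factor $m\log^2\tau$. The condition number constrains the amount of local computation, but not the number of rounds.

### 4.2 Lower bound and minimax error

**Theorem 4.2.** *Let $L,B,\sigma>0$, let $p,R,\tau\ge1$, and define*
$$\Psi=\min\Big\{\frac{\sigma B}{\sqrt{pR\tau}},\,LB^2\Big\}+\min\Big\{\frac{LB^2}{R^2},\,\frac{\sigma B}{R\sqrt\tau}\Big\}.$$
*If $d\ge CR(3p)^R\log(2pR\tau)$, then for every randomized algorithm there is an $F$ as in Section 2 with $\mathbb E[F(\hat x)-F^*]\ge\Psi/C$.*

**Corollary 4.3.** *Under the noise model (1), if $\tau\ge(LB/\sigma)^2$, then*
$$\Psi/C\ \le\ \varepsilon^*\ \le\ C\log(2\tau)\,\Psi .$$

For $L=B=\sigma=1$, the corollary covers all $p$, $R$ and $\tau$. Up to logarithmic factors, the statistical error $(pR\tau)^{-1/2}$ is then attainable in all dimensions exactly when
$$R\gtrsim\min\{p,\ (pR\tau)^{1/4}\}.$$

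### 4.3 Non-Gaussian noise

With enough local computation, an isotropic upper bound on the covariance suffices.

**Theorem 4.3.** *Replace (1) by an unbiased oracle whose noise $\xi$, drawn afresh at each query, has a law that may depend on the query point. Assume that $\operatorname{Cov}(\xi)\preceq(\sigma^2/d)I$ and $\|\xi\|\le\Gamma\sigma$ almost surely, where $\Gamma\ge1$. If $R\ge2$ and*
$$\tau\ge C\,(\Gamma^2dR^2)^4\big(1+L^2B^2/\sigma^2\big),$$
*then Algorithm 1, run with the local minibatches and added noise described in Section 6.5, satisfies (6).*

## 5 Conclusion

Under isotropic Gaussian noise and for long communication periods, elastic averaging with momentum on the center turns $R$ rounds into a speed-up of $\min\{p,R\}$ on smooth convex objectives, up to logarithms. For $\tau\ge(LB/\sigma)^2$, this method and accelerated SGD together attain the dimension-free minimax error up to a logarithm. The fluctuations of the workers replace the objective by one fixed nearby function, to which the master can safely apply acceleration.

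We have not determined the minimax error for $\tau<(LB/\sigma)^2$, in polynomial dimension, or for strongly anisotropic additive noise. The results do not cover non-convex objectives or the asynchronous *EAMSGD* of [1].

## References

[1] S. Zhang, A. Choromanska and Y. LeCun. Deep learning with Elastic Averaging SGD. *NIPS*, 2015. arXiv:1412.6651.

[2] B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[3] B. Woodworth et al. Is local SGD better than minibatch SGD? *ICML*, 2020.

[4] H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

[5] T. Dahan, B. Hamoud, R. Reshef, M. Jaggi and K. Y. Levy. Local MixVR: Breaking the communication-sample dependence in distributed learning. arXiv:2606.01128, 2026.

[6] C. Baldassi et al. Unreasonable effectiveness of learning neural networks: From accessible states and robust ensembles to basic algorithmic schemes. *PNAS*, 2016.

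[7] P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*, 2017.

[8] P. Chaudhari, A. Oberman, S. Osher, S. Soatto and G. Carlier. Deep relaxation: Partial differential equations for optimizing deep neural networks. *Research in the Mathematical Sciences*, 2018.

[9] P. Chaudhari et al. Parle: Parallelizing stochastic gradient descent. arXiv:1707.00424, 2017.

[10] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.

[11] A. Douillard et al. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105, 2023.

[12] O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

[13] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

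[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[16] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[17] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

[18] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 2018.

[19] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

---

# Supplementary Material

## 6 Proofs

### 6.1 One round of communication

Throughout Sections 6.1 and 6.2 we assume $\eta(L+\rho)\le1$. For a center $c$, define
$$U_c(x)=F(x)+\tfrac\rho2\|x-c\|^2,\qquad x_c=\arg\min U_c,\qquad F_\rho(c)=U_c(x_c).$$
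We have $F_\rho\ge F^*$ and $F_\rho(x^*)=F^*$. The inequality $U_c(x_c)\le U_c(x^*)$ gives $\|x_c-c\|\le\|x^*-c\|$. Put
$$s^2=\frac{\eta\sigma^2}\rho,\qquad q=(1-\eta\rho)^\tau,\qquad \gamma=\frac{(L+\rho)\eta^2\sigma^2}2,\qquad \Delta=\frac{\eta\sigma^2}4\log\Big(1+\frac L\rho\Big).$$

The difference $U_c(x)-F_\rho(c)$ lies between $\frac\rho2\|x-x_c\|^2$ and $\frac{L+\rho}2\|x-x_c\|^2$. Substituting these bounds in (4), and using $\theta d=\eta\sigma^2/2$, gives
$$F_\rho\le G\le F_\rho+\Delta.\tag{7}$$

Let $P_c(x)=x-\eta\nabla U_c(x)$, so that a worker follows $x_{t+1}=P_c(x_t)-\eta\xi_t$. The map $P_c$ is $(1-\eta\rho)$-Lipschitz and fixes $x_c$. Smoothness and strong convexity give
$$U_c(P_c(x))\le U_c(x)-\tfrac\eta2\|\nabla U_c(x)\|^2,$$
$$U_c(x)\le U_c(x')+\langle\nabla U_c(x),x-x'\rangle-\tfrac\rho2\|x-x'\|^2 .$$
Adding these and completing the square, we obtain for all $x,x'$
$$2\eta\big(U_c(P_c(x))-U_c(x')\big)\le(1-\eta\rho)\|x-x'\|^2-\|P_c(x)-x'\|^2.\tag{8}$$

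For a density $\nu$, let $H(\nu)=\int\nu\log\nu$. Let $W_2$ denote the quadratic Wasserstein distance. We use the following inequality for the heat flow [13, Lemma 5]. If $\nu_0$ and $\pi$ have finite second moments, $H(\pi)<\infty$, and $\nu_u=\nu_0*\mathcal N(0,2uI)$ with $u>0$, then
$$2u\big(H(\nu_u)-H(\pi)\big)\le W_2^2(\nu_0,\pi)-W_2^2(\nu_u,\pi).\tag{9}$$

The next lemma shows that the stationary elastic force is an inexact gradient of $G$ in the sense of [12]. Its inexactness $\gamma$ is of second order in $\eta$.

**Lemma 6.1.** *For every $c$ there are a number $f_c$ and a vector $m_c$ such that, with $g_c=\rho(c-m_c)$,*
$$0\le G(c')-f_c-\langle g_c,c'-c\rangle\le\tfrac\rho2\|c'-c\|^2+\gamma\qquad\text{for all }c'.\tag{10}$$
*Moreover, a worker started at $x_0=c$ satisfies*
$$\mathbb E\|x_\tau-\mathbb Ex_\tau\|^2\le s^2,\qquad\|\mathbb Ex_\tau-m_c\|\le q\big(\|c-x^*\|+s\big).\tag{11}$$

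*Proof.* Driving two workers by the same noise shows that one step contracts $W_2$ by the factor $1-\eta\rho$. Hence there is an invariant law $\nu$ with finite second moment. It is a Gaussian convolution, so $H(\nu)$ is finite. Let $m_c$ be its mean.

Define the free energy
$$\mathcal E_c(\pi)=\int U_c\,d\pi+\theta H(\pi)+\frac{\theta d}2\log\frac{2\pi\theta}\rho ,$$
where the last term is the constant in (4). By the Gibbs variational principle, the minimum of $\mathcal E_c$ is $G(c)$, attained at $\pi_c\propto e^{-U_c/\theta}$. If $\pi$ has mean $m$, then
$$\mathcal E_{c'}(\pi)-\mathcal E_c(\pi)=\tfrac\rho2\big(\|m-c'\|^2-\|m-c\|^2\big).\tag{12}$$
Set $f_c=\mathcal E_c(\nu)-\gamma$. The upper bound in (10) follows from $G(c')\le\mathcal E_{c'}(\nu)$ and (12).

For the lower bound, let $\pi=\pi_{c'}$, and let $\nu_0$ be the image of $\nu$ under $P_c$. Invariance means that $\nu=\nu_0*\mathcal N(0,2\eta\theta I)$. Integrating (8) over an optimal coupling of $\nu$ and $\pi$ gives
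$$2\eta\Big(\int U_c\,d\nu_0-\int U_c\,d\pi\Big)\le(1-\eta\rho)W_2^2(\nu,\pi)-W_2^2(\nu_0,\pi).$$
Smoothness gives $\int U_c\,d\nu\le\int U_c\,d\nu_0+\gamma$. Adding (9) with $u=\eta\theta$ and dividing by $2\eta$ yields
$$f_c+\tfrac\rho2W_2^2(\nu,\pi)\le\mathcal E_c(\pi).$$
Let $m'$ be the mean of $\pi$, so that $W_2(\nu,\pi)\ge\|m_c-m'\|$. By (12),
$$\begin{aligned}G(c')&\ge f_c+\tfrac\rho2\big(\|m_c-m'\|^2+\|m'-c'\|^2-\|m'-c\|^2\big)\\&=f_c+\langle g_c,c'-c\rangle+\tfrac\rho2\|m'-m_c-c'+c\|^2 .\end{aligned}$$
This proves (10).

The total variance $v_t$ of $x_t$ is half the mean squared distance between two independent copies. Therefore $v_{t+1}\le(1-\eta\rho)^2v_t+\eta^2\sigma^2$, and $v_0=0$ gives $v_\tau\le s^2$. The same recursion holds for $\mathbb E\|x_t-x_c\|^2$, so $\int\|x-x_c\|^2d\nu\le s^2$. Thus the point mass at $c$ is within $\|c-x^*\|+s$ of $\nu$ in $W_2$. Contraction over $\tau$ steps proves (11). ∎

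### 6.2 Proof of Theorem 4.1

Let $n=R-1$, $a_r=\lambda_r/\rho$, $A_0=0$ and $A_{r+1}=A_r+a_r=\lambda_r^2/\rho$. Since $(r+2)/2\le\lambda_r\le r+1$, we have
$$R^2/4\le\rho A_n\le R^2 .$$
The assumptions give $q\le1/(8R^2)$.

For $r<n$, put $\hat g_r=\rho(\tilde x_r-y_{r+1})$, and define $z_0=0$ and $z_{r+1}=z_r-a_r\hat g_r$. By induction, (3) is equivalent to
$$A_{r+1}\tilde x_r=A_ry_r+a_rz_r,\qquad A_{r+1}y_{r+1}=A_ry_r+a_rz_{r+1}.$$
Let $Z^2=\max_{r\le n}\mathbb E\|z_r-x^*\|^2$, which is finite. Each $y_r$ and $\tilde x_r$ is a deterministic convex combination of the $z_j$, so its mean squared distance to $x^*$ is at most $Z^2$.

Write $g_r=g_{\tilde x_r}$ and $\hat g_r=g_r+e_r+\zeta_r$. Here $e_r$ is determined before round $r$, and $\zeta_r$ has conditional mean zero. The workers are conditionally independent, so (11) implies
$$\mathbb E\|\zeta_r\|^2\le\frac{\rho\eta\sigma^2}p,\qquad\big(\mathbb E\|e_r\|^2\big)^{1/2}\le\rho\Big(\frac Z{8R^2}+\frac sR\Big).\tag{13}$$

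**The first $n$ rounds.** Take $c=\tilde x_r$ in (10). Apply the upper bound at $y_{r+1}$, and the lower bound at $y_r$ and at $x^*$. Since $\rho A_{r+1}\|y_{r+1}-\tilde x_r\|^2=\|z_{r+1}-z_r\|^2$, this gives
$$A_{r+1}G(y_{r+1})\le A_rG(y_r)+a_rG(x^*)+a_r\langle g_r,z_{r+1}-x^*\rangle+\tfrac12\|z_{r+1}-z_r\|^2+A_{r+1}\gamma .$$
The definition of $z_{r+1}$ gives
$$a_r\langle\hat g_r,z_{r+1}-x^*\rangle+\tfrac12\|z_{r+1}-z_r\|^2=\tfrac12\|z_r-x^*\|^2-\tfrac12\|z_{r+1}-x^*\|^2 .$$
By (13), the expected cost of replacing $g_r$ with $\hat g_r$ is
$$\begin{aligned}-a_r\mathbb E\langle\zeta_r+e_r,z_{r+1}-x^*\rangle&\le a_r^2\,\mathbb E\|\zeta_r\|^2+a_r\big(\mathbb E\|e_r\|^2\big)^{1/2}Z\\&\le A_{r+1}\frac{\eta\sigma^2}p+a_r\rho\Big(\frac Z{8R^2}+\frac sR\Big)Z .\end{aligned}$$
The last terms, summed over $r<n$, contribute at most
$$\frac{Z^2}8+\frac{\rho A_nsZ}R\le\frac{Z^2}4+\frac{2(\rho A_ns)^2}{R^2}\le\frac{Z^2}4+2A_n\eta\sigma^2 .$$
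By (7), $G(y)-G(x^*)\ge F_\rho(y)-F^*-\Delta$. Summing the one-round inequalities, we find for every $r\le n$
$$A_r\,\mathbb E[F_\rho(y_r)-F^*]+\tfrac12\mathbb E\|z_r-x^*\|^2\le V+\frac{Z^2}4,$$
where
$$V=\frac{B^2}2+A_n\Big(\Delta+2\eta\sigma^2+R\gamma+\frac{R\eta\sigma^2}p\Big).$$
Both terms on the left are nonnegative. Maximizing over $r$ gives $Z^2\le4V$, and therefore
$$\mathbb E[F_\rho(y_n)-F^*]\le2V/A_n.\tag{14}$$

**The last round.** Let $c=y_n$ and $D_t=\mathbb E\|x_t^i-x_c\|^2$. Apply (8) with $x'=x_c$. The noise increases the expected value of $U_c$ by at most $\gamma\le\eta\sigma^2/2$, and the expected squared distance by $\eta^2\sigma^2$. Hence
$$\mathbb E[U_c(x^i_{t+1})-F_\rho(c)]\le\frac{(1-\eta\rho)D_t-D_{t+1}}{2\eta}+\eta\sigma^2 .$$
The output weights $(1-\eta\rho)^{\tau-t}$ sum to $(1-q)/(\eta\rho)$ and make the distance terms telescope. Using $F\le U_c$, convexity and $D_0\le Z^2$, we get
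$$\mathbb E[F(\hat x)-F_\rho(y_n)]\le\frac{\rho qZ^2}{2(1-q)}+\eta\sigma^2\le\frac V{A_n}+\eta\sigma^2 .$$
Together with (14), the error is at most $3V/A_n+\eta\sigma^2$. Substituting the definition of $V$ and using $A_n\ge R^2/(4\rho)$ gives (5). ∎

### 6.3 Proofs of Corollaries 4.1 and 4.2

In both corollaries $\tau\ge\max\{16,R\}$, which implies $\tau\ge2\Lambda$. Thus $\eta\rho=\Lambda/\tau\le1/2$ and $R\eta\rho\le\Lambda$.

In both we also have $\rho\ge2\Lambda RL/\tau$. In the first this follows from $k\le R$ and $L\le\sigma\sqrt\tau/B$. In the second it is the assumption on $R\tau$. Consequently $\eta L\le1/(2R)$ and $L/\rho\le\tau$. Theorem 4.1 applies, and its bound is at most
$$\frac{6\rho B^2}{R^2}+C\,\frac{\Lambda\sigma^2}{\rho\tau}\cdot\frac Rk\log\tau .\tag{15}$$

Substituting the value of $\rho$ proves Corollary 4.1.

For Corollary 4.2, condition on the starting point $x$ of a run, and use (15) with $B^2=\|x-x^*\|^2\le2(F(x)-F^*)/\mu$. The first term is at most $(F(x)-F^*)/2$, and the second is at most $C\sigma^2\log^2\tau/(\mu kR\tau)$. Iterating $m$ times proves the claim. ∎

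### 6.4 The lower bound

Let $(u_1,\dots,u_N)$ be a uniformly random orthonormal family in $\mathbb R^d$, with $d\ge2N$. Let $\Pi_j$ be the projection onto the orthogonal complement of $\{u_i:i\ne j\}$. Suppose that $F$ depends on the whole family, and that $F^{(j)}$ is a comparison function depending only on the $u_i$ with $i\neq j$.

Fix $\iota>0$ and run any algorithm on $F$. For a query or output $x$, define
$$I_j(x)=\iota+\frac8{\sigma^2}\sum_{x'\text{ in the history of }x}\|\nabla F(x')-\nabla F^{(j)}(x')\|^2 .$$

**Lemma 6.2.** *For each $j$, and each query or output $x$, with probability at least $1-2e^{-d\iota/16}$,*
$$\langle x,u_j\rangle^2\le I_j(x)\,\|\Pi_jx\|^2.\tag{16}$$

*Proof.* Condition on the seed and on the $u_i$ with $i\ne j$. Let $\mathbb P$ be the joint law of $u_j$ and the answers in the history of $x$. Let $\mathbb Q$ be the corresponding law when the oracle uses $F^{(j)}$. Put $\chi=\lang x,u_j\rangle^2/\|\Pi_jx\|^2$, with $\chi=0$ if $\Pi_jx=0$.

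Under $\mathbb Q$, the point $x$ is independent of $u_j$, which is uniform on the unit sphere of a space of dimension $d'\ge d/2$. The even moments of $\sqrt{d'}$ times a coordinate on this sphere are at most those of a standard Gaussian. Hence $\mathbb E_{\mathbb Q}e^{d\chi/8}\le\sqrt2$.

A history contains the history of each of its members, so the likelihood ratio is a product of Gaussian likelihood ratios. Put $S=(I_j(x)-\iota)/8$. Then
$$\log\frac{d\mathbb P}{d\mathbb Q}=X+\frac{dS}2,\qquad X=\frac d{\sigma^2}\sum_{x'}\big\langle\xi(x'),\nabla F(x')-\nabla F^{(j)}(x')\big\rangle ,$$
where $\xi(x')$ is the noise in the answer at $x'$. It follows that
$$\mathbb E_{\mathbb P}\,e^{d\chi/8-X-dS/2}\le\sqrt2 .$$
Successive conditioning also gives $\mathbb E_{\mathbb P}\,e^{X-dS/2}=1$. By Cauchy–Schwarz, $\mathbb E_{\mathbb P}\,e^{d(\chi-8S)/16}\le2^{1/4}$. Markov's inequality finishes the proof. ∎

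#### The hard function

We use the smoothed maximum
$$M_\omega(\ell)=\max\Big\{\langle a,\ell\rangle-\tfrac\omega2\|a\|^2:\ a\ge0,\ \textstyle\sum_ja_j=1\Big\}.$$
It is convex and nondecreasing in each argument, and it lies between $\max_j\ell_j-\omega/2$ and $\max_j\ell_j$. Its gradient is the projection of $\ell/\omega$ onto the simplex, and so is $1/\omega$-Lipschitz. If $\ell_j\le\ell_i-\omega$ for some $i$, this projection has $a_j=0$. In that case, deleting the argument $\ell_j$ changes neither the value nor the other weights.

Take $N=R+1$, and write $v_j=\langle x,u_j\rangle$. Let $\mathcal C$ be the cone of nonnegative combinations of $u_1,\dots,u_N$, and let $D=\operatorname{dist}(x,\mathcal C)$. Define
$$\ell_j(x)=-\sqrt N\,v_j-\frac jN,\qquad h(x)=M_{1/(2N)}(-4,\ell_1,\dots,\ell_N),$$
$$w(x)=\sqrt{1+4N^2D^2}-7,\qquad F(x)=M_1\big(h(x),w(x)\big).$$
The function $h$ reveals the directions one at a time. The wall $w$ hides $h$ from any query that is far from the cone. A worker therefore cannot advance by magnifying a noisy estimate of the latest direction.

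Both $h$ and $w$ are convex, and hence so is $F$. The function $h$ is $\sqrt N$-Lipschitz and $2N^2$-smooth. With $e=x-\operatorname{proj}_{\mathcal C}x$, which is a 1-Lipschitz function of $x$, we have
$$\nabla w=\frac{4N^2e}{\sqrt{1+4N^2\|e\|^2}}.$$
Thus $w$ is $2N$-Lipschitz and $4N^2$-smooth. By the chain rule, $F$ is smooth with constant $4N^2+(N+4N^2)\le9N^2$.

At $x^*=5N^{-1/2}\sum_ju_j$, both $\nabla h$ and $\nabla w$ vanish. So $x^*$ is a minimizer, $\|x^*\|=5$ and $F^*\le-4$.

Since $-v_j\le D$, we have $h\le ND$, while $w\ge2ND-7$. Consequently
$$D\ge8/N\quad\Longrightarrow\quad\nabla F=\nabla w\ \text{ and }\ F\ge8.\tag{17}$$

Define $h^{(j)}$, $w^{(j)}$ and $F^{(j)}$ by deleting $\ell_j$ from $h$ and $u_j$ from the generators of the cone. The residual $e$ becomes $e+(v_j)_+u_j$, and the distance $D_j$ to the smaller cone satisfies
$$D_j^2=D^2+(v_j)_+^2\ge\|\Pi_jx\|^2.\tag{18}$$
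The implication (17) holds for $F^{(j)}$ and $w^{(j)}$ too.

**Lemma 6.3.** *Let $1\le r<N$. Suppose that, for every $j\ge r$, the point $x$ satisfies $v_j^2\le I_j\|\Pi_jx\|^2$ with $I_j\le1/(1600N)$. Then, for every $j\ge r$,*
$$\|\nabla F(x)-\nabla F^{(j)}(x)\|\le64N\sqrt{I_j}+8\sqrt N\,\mathbf 1_{\{j=r\}} .$$

*Proof.* By (18), $|v_j|\le\sqrt{I_j}\,D_j$. The gradient $\nabla w$ is $2N$ times the last $d$ coordinates of the unit vector in the direction $(1,2Ne)$. For nonzero vectors, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. Therefore
$$\|\nabla w-\nabla w^{(j)}\|\le\frac{8N^2|v_j|}{\sqrt{1+4N^2D_j^2}}\le4N\sqrt{I_j}.$$
If $D\ge8/N$, the claim now follows from (17).

Suppose that $D<8/N$. For each $j\ge r$, (18) gives $D_j\le D/\sqrt{1-I_j}\le10/N$. It follows that
$$\Big|\ell_j+\frac jN\Big|\le\frac1{4N},\qquad|w-w^{(j)}|\le2N|v_j|\le20\sqrt{I_j}.\tag{19}$$
The chain rule and the Lipschitz property of $\nabla M_1$ give
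$$\|\nabla F-\nabla F^{(j)}\|\le\|\nabla h-\nabla h^{(j)}\|+\|\nabla w-\nabla w^{(j)}\|+3N\big(|h-h^{(j)}|+|w-w^{(j)}|\big).$$
The two terms involving $w$ total at most $64N\sqrt{I_j}$.

If $j>r$, then $\ell_j\le\ell_r-1/(2N)$ by (19), so the two terms involving $h$ vanish.

If $j=r$, then $\|\nabla h-\nabla h^{(r)}\|\le2\sqrt N$, and
$$0\le h-h^{(r)}\le(\ell_r-\ell_{r+1})_++\frac1{4N}\le\frac2N .$$
These two terms contribute at most $2\sqrt N+6\le8\sqrt N$. ∎

#### Proof of Theorem 4.2

First consider the function just constructed, with noise level $\sigma^2\ge2^{24}N^2\tau$. Put
$$\iota=\frac{10^{-4}}{N(3p)^R}.$$
By Lemma 6.2, a union bound and the assumption on $d$, with probability at least $1/2$ the inequality (16) holds for all $j$, all queries and the output. We work on this event, and number the rounds $1,\dots,R$.

We claim that, at the start of round $r$,
$$I_j\le\iota(3p)^{r-1}\qquad\text{for all }j\ge r.\tag{20}$$
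This is true for $r=1$. Assume it for some $r\le R$, and follow one worker through round $r$. As long as $I_j\le1/(1600N)$ for all $j\ge r$, Lemma 6.3 shows that one query increases $I_j$ by at most
$$\frac{16}{\sigma^2}\big(4096N^2I_j+64N\mathbf 1_{\{j=r\}}\big)\le\frac1\tau\Big(I_j+\frac{10^{-4}}N\mathbf 1_{\{j=r\}}\Big).$$
Since $(1+1/\tau)^\tau<3$, induction over the worker's $\tau$ queries gives
$$I_j\le3\Big(\iota(3p)^{r-1}+\frac{10^{-4}}N\mathbf 1_{\{j=r\}}\Big)\le\frac{6\cdot10^{-4}}N<\frac1{1600N}.$$
The hypothesis of Lemma 6.3 therefore persists throughout the round. At the end of the round, the increments of the $p$ workers are added together. For $j>r$, the new value is at most $(1+2p)\iota(3p)^{r-1}\le\iota(3p)^r$. This proves (20), including the case $r=R+1$.

In particular, the output satisfies $I_N(\hat x)\le10^{-4}/N$. If $D\ge8/N$ at $\hat x$, then $F(\hat x)\ge8$. Otherwise the calculation in (19) gives $\ell_N\ge-1-1/(4N)$, and so
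$$F(\hat x)\ge\ell_N-\frac1{4N}-\frac12\ge-2 .$$
In both cases $F(\hat x)-F^*\ge2$. The expected error is thus at least $1$ on average over the family $(u_j)$, and hence for some fixed family.

For general $L,B,\sigma$, use the function $x\mapsto\varepsilon F(5x/B)$. It has a minimizer of norm $B$ and is $225\varepsilon N^2/B^2$-smooth. Its oracle is equivalent to an oracle for $F$ with noise level $\sigma B/(5\varepsilon)$. We may therefore take
$$\varepsilon=\min\Big\{\frac{LB^2}{225N^2},\ \frac{\sigma B}{5\cdot2^{12}N\sqrt\tau}\Big\},$$
and the expected error is at least $\varepsilon$. This gives the second term of $\Psi$.

The first term is the classical statistical bound, which also follows from Lemma 6.2. Use a single direction $u_1$, take $\iota=1/4$, and set
$$F(x)=\tfrac a2\|x-Bu_1\|^2,\qquad F^{(1)}(x)=\tfrac a2\|x\|^2,\qquad a=\min\Big\{L,\frac\sigma{B\sqrt{32pR\tau}}\Big\}.$$
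Then $I_1(\hat x)\le1/2$. With probability at least $1/2$, we have $\langle\hat x,u_1\rangle^2\le\|\hat x\|^2/2$. This implies $\|\hat x-Bu_1\|^2\ge B^2/2$, so the expected error is at least $aB^2/8$.

The larger of the two lower bounds is at least $\Psi/C$. ∎

#### Proof of Corollary 4.3

The lower bound is Theorem 4.2. For the upper bound, the output $0$ has error at most $LB^2/2$, so we may assume that $\sigma B/\sqrt{pR\tau}\le LB^2$.

Lan [17] proved that $n$ steps of accelerated SGD, with noise variance $v^2$, have error $O(LB^2/n^2+vB/\sqrt n)$. Using one minibatch of size $p\tau$ per round gives
$$O\Big(\frac{LB^2}{R^2}+\frac{\sigma B}{\sqrt{pR\tau}}\Big).\tag{21}$$
It remains to obtain the same bound with $\sigma B/(R\sqrt\tau)$ in place of $LB^2/R^2$, up to a logarithm. Recall that $LB\le\sigma\sqrt\tau$.

- If $\tau\ge16$ and $2\le R\le\tau$, this is Corollary 4.1.
- If $\tau<16$ or $R>\tau$, then $LB^2/R^2\le16\sigma B/(R\sqrt\tau)$, and (21) suffices.
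- If $R=1$, one worker running Lan's method has error $O(LB^2/\tau^2+\sigma B/\sqrt\tau)=O(\sigma B/\sqrt\tau)$. ∎

### 6.5 Proof of Theorem 4.3

We use two published inequalities.

- **Zhai [18].** If $\xi_1,\dots,\xi_b$ are i.i.d. centered vectors in $\mathbb R^d$, with covariance $\Sigma$ and norm at most $\beta$, then the law of $b^{-1/2}\sum_l\xi_l$ is within $5\sqrt d\,\beta(1+\log b)/\sqrt b$ of $\mathcal N(0,\Sigma)$ in $W_2$.
- **Powers–Størmer [19].** For positive semidefinite matrices $Q$ and $Q'$, the squared Frobenius norm $\|Q^{1/2}-Q'^{1/2}\|_{\mathrm F}^2$ is at most the trace norm of $Q-Q'$.

Each local step now uses $3b$ queries at the same point. The worker averages the first $b$ answers. It groups the others into $b$ pairs $(g_l,g_l')$ and forms
$$\hat\Sigma=\frac1{2b}\sum_{l=1}^b(g_l-g_l')(g_l-g_l')^\top .$$
It then adds a fresh $\mathcal N(0,\hat Q/b)$ vector to its average, where $\hat Q$ is the positive semidefinite part of $(\sigma^2/d)I-\hat\Sigma$. The result is an unbiased gradient, whose noise we call $\xi'$.

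Let $\Sigma$ be the true covariance at the query point, and put $Q=(\sigma^2/d)I-\Sigma\succeq0$. Projection onto the positive semidefinite cone is nonexpansive, so
$$\mathbb E\|\hat Q^{1/2}-Q^{1/2}\|_{\mathrm F}^2\le\sqrt d\;\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm F}\le2\Gamma^2\sigma^2\sqrt{d/b}.$$
The added vector is independent of the first $b$ answers. Put $\sigma'^2=\sigma^2/b$. Combining the last bound with Zhai's gives
$$W_2^2\Big(\operatorname{law}(\xi'),\ \mathcal N\big(0,\tfrac{\sigma'^2}dI\big)\Big)\le C\,\frac{\Gamma^2d}{\sqrt b}\,\sigma'^2 .$$
Choose $b=\lceil C(\Gamma^2dR^2)^2\rceil$, with the constant large enough that the right side is at most $\sigma'^2/(4R^2)$.

Run Algorithm 1 with $\tau'=\lfloor\tau/(3b)\rfloor$ steps per round, tuned as in Corollary 4.1 for $\tau'$ and $\sigma'$. The assumption on $\tau$ ensures that $\tau'\ge\max\{16,R,(LB/\sigma')^2\}$.

Within a round, couple each worker to a worker with exactly Gaussian noise, using an optimal coupling of the two noises at each step. The difference of the noises has conditional mean zero. The mean squared distance $J_t$ between the two workers therefore satisfies
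$$J_0=0,\qquad J_{t+1}\le(1-\eta\rho)^2J_t+\frac{\eta^2\sigma'^2}{4R^2}.$$
Their means differ by at most $s/(2R)$, where now $s^2=\eta\sigma'^2/\rho$. Since $q+1/(2R)\le1/R$, the bound on $e_r$ in (13) remains valid.

The bound on $\zeta_r$ and the analysis of the last round use only that the noise is centered and has bounded variance. We have $\mathbb E\|\xi'\|^2\le4\sigma'^2$, so their noise terms grow by a factor of at most $4$. The proof of Theorem 4.1 thus gives (5) for $\tau'$ and $\sigma'$, with an additional factor of at most $4$. The calculation in Section 6.3 applies, and $\sigma'/\sqrt{\tau'}\le\sqrt6\,\sigma/\sqrt\tau$ yields (6). ∎
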